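# How Uniform the Noise, How Compact the Clusters: Sharp Rates for Contrastive Learning with Mixing Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning (SSL) is thought to help with instance-dependent label noise by spreading it evenly over compact clusters. We determine the rates of these two effects for the population alignment–uniformity and large-batch InfoNCE losses with free unit-norm embeddings. Suppose that the classes are balanced, that one augmented view determines the class with small error $\alpha$, and that the within-class spectral gap exceeds an explicit threshold. One explicit exponent $s\in(0,1)$ then governs every global minimizer. 1. Uniform noise: affine functions of the representation, with weights of any size, explain only $O(\alpha^s)$ of the within-class variance of any noisy label. 2. Compact clusters: the mean distance to the class center is $O(\alpha^{(1+s)/2})$. If the true label is the most frequent noisy label of each class by a fixed margin, the unregularized least-squares probe has clean error $O(\alpha^{2s/(1+s)})$. A softmax probe needs order $\alpha^{-(1+s)}$ gradient steps to lower its loss by a constant through fitting instance-dependent noise. All four rates are sharp in the worst case whenever the dimension is at least the number of classes.

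## 1 Introduction

Annotation errors usually depend on the instance being annotated. A classifier can learn this dependence, so more data does not remove it. Linear probes on contrastive representations nevertheless tolerate such errors well.

Xu et al. (2025) proposed two reasons: on SSL representations the noise becomes uniformly distributed within each class, and the classes form compact clusters. They establish the first property for a linear encoder, two latent features and one noise function. For the second, they compare individual terms of the contrastive loss with cluster statistics. Their work leaves open whether the loss itself makes *every* noise uniform, and at what rate.

Small within-class variance does not settle this question. A direction of tiny variance can encode exactly which examples are mislabeled, and a linear probe can rescale that direction. Representations with nearly optimal loss can behave this way (Section 4). We therefore study the stationarity equation of the loss, which constrains all linear functions of the representation regardless of scale.

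We work with population losses and free unit-norm embeddings. Our contributions are:

- For augmentations that mix each class, we bound the cluster radius at every stationary point. If the mean embedding has norm at most $1/2$, we also bound the noise visible to affine functions. The constants do not depend on the dimension or on the number and sizes of the classes.
- For global minimizers with balanced classes and a sufficient spectral gap, we derive rates for both effects, for the error of the least-squares probe, and for the memorization time of the softmax probe.
- We construct one family of models that attains all four rates up to constants, for every admissible choice of parameters and every dimension at least the number of classes.

## 2 Related Work

**Learning with Noisy Labels.** Class-conditional noise can be handled by loss correction (Natarajan et al., 2013). Gradient methods can also fit clean structure before they memorize errors (Li et al., 2020; Liu et al., 2020). These two analyses assume clustered inputs. Here the clusters are derived from the pretraining loss.

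**Self-supervised Learning.** We use the losses of Wang & Isola (2020) and the augmentation-graph viewpoint of HaoChen et al. (2021). Huang et al. (2023) and Wang et al. (2026) bound clean downstream risk through loss values and concentration of the features. Simplex optima are known when positives are drawn from the same class (Graf et al., 2021; Awasthi et al., 2022), and our preparatory Proposition 5.1 adapts the convexity argument of Awasthi et al. Zhao et al. (2026) give a local criterion for rejecting a nuisance channel. Luthra et al. (2026) measure a task by its projection onto the feature span, and compute this projection for whitened objectives. We apply that measure to the noise, for losses whose minimizers have no such spectral formula.

**Noisy labels with SSL.** Besides Xu et al. (2025), the closest work is Xue et al. (2022). They analyze a ridge probe on minimizers of the spectral contrastive loss, with nearly constant edge weights inside subclasses and Gaussian or randomly flipped labels. Our bounds cover arbitrary instance dependence and unbounded probe weights, and come with matching examples.

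**Analytic tools.** Testing a Markov equation against a power of its solution is the idea of the Stroock–Varopoulos inequality (Varopoulos, 1985). Truncated test functions go back to Stampacchia (1965). Our exponent has the form found in the $L^p$ spectrum of regular trees (Figà-Talamanca & Picardello, 1983), which also suggests our extremal example. We prove the vector-valued endpoint estimate that we need.

## 3 Analysis of Stationary Representations with Noisy Labels

An instance $x$ determines its true class $y\in[K]$. Given $x$, the views $u,u^+$ are independent and identically distributed. The pair $(y',u')$ is an independent copy of $(y,u)$. Instances and views range over finite sets of any size, and each has positive probability. We write $\mathbb E_k$ for expectation given $y=k$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\rho$ for the $L^\rho$ norm.

**Definition 3.1** (Augmentation error and mixing). *The augmentation error is $\alpha=\min_{\hat y}\Pr[\hat y(u)\ne y]$. For $\sigma\in(0,1)$, the model is $\sigma$-mixing if, within each class, the correlation between any function of $x$ and any function of $u$ is at most $\sigma$.*

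Equivalently, the chain $u\to u^+$ within each class has spectral gap at least $1-\sigma^2$. Two instances of one class need not have overlapping augmentations.

A representation is any map $f$ from views to the unit sphere of $\mathbb R^d$. Put $\mu_k=\mathbb E_kf(u)$, $\bar\mu=\mathbb Ef(u)$ and $Z(z)=\mathbb Ee^{\beta\langle z,f(u')\rangle}$. For $\lambda,\beta>0$, the loss is

$$\mathcal L(f)=A(f)+\frac\lambda\beta U(f),\qquad A(f)=\tfrac12\mathbb E|f(u)-f(u^+)|^2 .$$

All results hold for both of the following choices of $U$. Each comes with a symmetric kernel $q$.

- **Alignment–uniformity:** $U=\log\mathbb EZ(f(u))$ and $q(z,z')=\lambda e^{\beta\langle z,z'\rangle}/\mathbb EZ(f(u))$.
- **InfoNCE:** $U=\mathbb E\log Z(f(u))$ and $q(z,z')=\frac\lambda2e^{\beta\langle z,z'\rangle}\big(Z(z)^{-1}+Z(z')^{-1}\big)$.

Up to scaling and an additive constant, the first with $\beta=2$ is the population form of Eq. (5) of Xu et al. (2025). The second with $\lambda=1$ is the large-batch limit of InfoNCE. Define

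$$F(z)=\mathbb E[q(z,f(u'))f(u')],\qquad \theta(z)=\langle z,F(z)\rangle .$$

Thus $\theta$ is a weighted similarity to the negatives, and can be computed without labels.

The noisy label $\tilde y\in[K]$ may have any joint law with $(x,u)$. Let $\mathbf e_{\tilde y}$ be its one-hot vector, $T_k=\mathbb E_k\mathbf e_{\tilde y}$, and $\xi=\mathbf e_{\tilde y}-T_y$. Let $\Pi$ be the $L^2$ projection onto affine functions of $f(u)$. The **visible noise** is

$$\nu=\|\Pi\xi\|_2^2 .$$

It vanishes exactly when $\mathbf e_{\tilde y}$ has the same covariance with $f(u)$ as it would under class-conditional noise with transition matrix $T$.

For $\sigma<\ell<1$, define

$$s=\frac{\operatorname{arcosh}(\ell/\sigma)}{\operatorname{arcosh}(1/\sigma)}\in(0,1),\qquad p=\frac2{1+s}\in(1,2).\tag{1}$$

**Theorem 3.2.** *Let the model be $\sigma$-mixing, let $f$ be a stationary point of $\mathcal L$ on the product of spheres, and let $\ell\in(\sigma,1)$. Set*

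$$\varepsilon=\alpha+A(f)+\mathbb E\big(\theta(f(u))+\ell^2-1\big)_+^2 .$$

*There is $C=C(\sigma,\ell,\beta,\lambda)$ such that the following hold for all $t>0$.*

*(a) Compact clusters:*

$$\Pr[|f(u)-\mu_y|>t]\le C\varepsilon t^{-p},\qquad \mathbb E|f(u)-\mu_y|\le C\varepsilon^{(1+s)/2}.$$

*(b) Uniform noise: if $|\bar\mu|\le1/2$, every scalar or vector affine function $g$ of $f(u)$ satisfies*

$$\Pr\big[|g-\mathbb E[g\mid y]|>t\big]\le C\big(\varepsilon^{s/2}\|g\|_2/t\big)^p,\tag{2}$$

*and every noisy label satisfies $\nu\le C\varepsilon^s$.*

**Remark** The weights of $g$ do not appear in (2), so whitening or rescaling the features cannot expose the noise. The noise may even be chosen after $f$ is known. Theorem 3.2 is proved in Appendix B.

## 4 Why Stationarity Hides the Noise

A small loss is not enough. Take $\alpha=0$, a representation $f=v_y$ that is constant on classes, and a unit vector $w$ orthogonal to every $v_k$. For any $\psi(u)\in\{\pm1\}$, the map $\sqrt{1-\tau^2}\,v_y+\tau\psi(u)w$ changes the loss by $O(\tau^2)$. Yet for every $\tau>0$ a linear probe recovers $\psi$ exactly, and $\psi$ may mark the mislabeled examples.

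At a stationary point with small $\varepsilon$, the within-class part of each linear function is nearly an eigenfunction of the chain $u\to u^+$, with eigenvalue at least $\ell^2$. Mixing allows no nontrivial eigenvalue above $\sigma^2$. The variation must therefore come from the error in the eigenvalue equation. The next lemma controls how far that error spreads.

**Lemma 4.1.** *Consider a single $\sigma$-mixing class, let $\ell\in(\sigma,1)$, and write $WH(u)=\mathbb E[H(u^+)\mid u]$. Let $H(u)$ be vector-valued with mean zero, let $R(u)\ge0$, and let $b$ be a vector with $|b|\le C_0(\mathbb E|H|+\mathbb ER)$. Suppose that at every view*

$$\langle H,WH\rangle\ge\ell^2|H|^2+\langle b,H\rangle-R|H|.\tag{3}$$

*Then, with $p$ as in (1) and $C=C(\sigma,\ell,C_0)$,*

$$\sup_{t>0}\,t^p\Pr[|H|>t]\le C\big(\mathbb E[R|H|^{p-1}]+(\mathbb ER)^p\big).$$

**Remark** Testing (3) against $H$ itself gives only a variance bound. The proof in Appendix A uses a truncated power of $H$, on both the instances and the views.

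## 5 Benefits of Global Minimizers for Linear Probes

From now on there are $K\ge2$ equally likely classes, $d\ge K-1$, and the model is $\sigma$-mixing with

$$1-\sigma^2>\lambda\vartheta,\qquad \vartheta=\frac{e^{\beta K/(K-1)}-1}{e^{\beta K/(K-1)}+K-1}.\tag{4}$$

We take $\ell=\sqrt{1-\lambda\vartheta}$ in (1). For example, $\lambda=1$, $\beta=2$ and $K=100$ give $\vartheta\approx0.061$, and a spectral gap of $0.2$ then gives $s\approx0.84$.

The noise has **margin** $\Delta>0$ if $T_{kk}\ge T_{kj}+\Delta$ for all $j\ne k$. This condition concerns class averages only, so whole regions may be mislabeled with certainty. Constants $c,C>0$ may now depend on $K,\beta,\lambda,\sigma$, and on $\Delta$ where a margin is assumed. They do not depend on $d$, $\alpha$, or the numbers of instances and views.

Let $v_1,\dots,v_K$ be the unit vertices of a regular simplex centered at zero. Put $G=\langle f(u),f(u')\rangle$ and $G_0=\langle v_y,v_{y'}\rangle$.

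**Proposition 5.1.** *Under these assumptions, every global minimizer satisfies*

$$A(f)+|\bar\mu|^2+\|G-G_0\|_2^2+\|\theta(f(u))-\lambda\vartheta\|_2^2\le C\alpha .$$

We consider two probes trained on the noisy population. The *least-squares probe* has scores $\Pi\mathbf e_{\tilde y}$. The *softmax probe* is an affine head trained on cross-entropy by gradient descent from zero with step size one. Its loss after $N$ steps is $\mathrm{CE}_N$. Each probe predicts its highest score, and its *clean error* is the probability that this prediction differs from $y$.

Let $\mathsf H$ be the conditional entropy of $\tilde y$ given $y$. A loss below $\mathsf H$ can only come from fitting instance-dependent noise.

**Theorem 5.2.** *Assume balanced classes, $d\ge K-1$, $\sigma$-mixing and (4). For sufficiently small $\alpha$, every global minimizer and every noisy label satisfy:*

1. *$\mathbb E|f(u)-\mu_y|\le C\alpha^{(1+s)/2}$.*
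2. *$\nu\le C\alpha^s$.*
3. *If the noise has margin $\Delta$, the least-squares probe has clean error at most $C\alpha^{2s/(1+s)}$.*
4. *$\mathrm{CE}_N\ge\mathsf H-C\sqrt{N\alpha^{1+s}}$ for all $N$. If the noise has margin $\Delta$ and $N\ge C$, the softmax probe has clean error at most $C\alpha N^{1/(1+s)}$.*

**Remark** No classifier of one view has clean error below $\alpha$. Under a margin, the softmax probe reaches this order in a constant number of steps, and its error stays small while $N\ll\alpha^{-(1+s)}$. Proofs are in Appendix C.

## 6 Limits of SSL on Label Noise

**Theorem 6.1.** *Fix $K\ge2$, parameters satisfying (4), and $\Delta\in(0,1)$. For every sufficiently small $\bar\alpha>0$ there is a balanced $\sigma$-mixing model with $\alpha\in[c\bar\alpha,\bar\alpha]$, together with two label noises of margin $\Delta$ whose laws depend only on the instance. In every dimension $d\ge K$, every global minimizer for this model satisfies:*

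1. *$\mathbb E|f(u)-\mu_y|\ge c\alpha^{(1+s)/2}$.*
2. *$\nu\ge c\alpha^s$ for both noises.*
3. *The least-squares probe has clean error at least $c\alpha^{2s/(1+s)}$ for at least one of the noises.*
4. *$\mathrm{CE}_N\le\mathsf H-c$ for both noises and all $N\ge C\alpha^{-(1+s)}$.*

**Remark** Condition (4) is also necessary for a polynomial rate when $\lambda\vartheta<1$ and $d\ge K$. If it fails, the $\sigma$-mixing models include all $\sigma'$-mixing models with $\sigma'<\ell$. Their exponent tends to zero as $\sigma'\uparrow\ell$, so no bound $\nu\le C\alpha^c$ can hold. Theorem 6.1 is proved in Appendix D.

## 7 Conclusion

For balanced classes above the gap threshold (4), contrastive minimizers make every label noise look nearly class-conditional to a linear probe. One exponent gives the worst-case rate of this effect, the cluster radius, the least-squares error and the memorization time. The results concern population losses, free embeddings, exact stationary points and affine heads. Finite batches, restricted encoders and fine-tuning are not covered.

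## References

- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- A. Figà-Talamanca, M. Picardello. *Harmonic Analysis on Free Groups*. Dekker, 1983.
- F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML, 2021.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- W. Huang, M. Yi, X. Zhao, Z. Jiang. Towards the generalization of contrastive self-supervised learning. ICLR, 2023.
- M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.
- S. Liu, J. Niles-Weed, N. Razavian, C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. NeurIPS, 2020.
- A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
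- N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.
- G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Ann. Inst. Fourier, 1965.
- N. Varopoulos. Hardy–Littlewood theory for semigroups. J. Funct. Anal., 1985.
- J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, X. Liu. Internal discrepancy for contrastive learning: Generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
- P. Xu, L. Yi, G. Xu, X. Chen, I. McLeod, C. Ling, B. Wang. Uniform noise distribution and compact clusters: Unveiling the success of self-supervised learning in label noise. TMLR, 2025.
- Y. Xue, K. Whitecross, B. Mirzasoleiman. Investigating why contrastive learning benefits robustness against label noise. ICML, 2022.
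- R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

## A Proof for Lemma 4.1

**Step 1: a tangent line.** Put $a=\operatorname{arcosh}(1/\sigma)$, so that $\cosh(sa)=\ell/\sigma$. For $w>0$, the map $\cosh w\mapsto\cosh(sw)$ has slope $s\sinh(sw)/\sinh w\in(0,1)$. This slope strictly decreases, because $w\coth w$ strictly increases. The tangent at $w=a$ therefore gives

$$\cosh(sw)\le c_1\cosh w+c_*,\qquad 0<c_1<1,\quad c_1+\sigma c_*=\ell,\quad c_1+c_*>1.\tag{5}$$

Set $c_2=\min(c_*,1)>0$, $c_3=c_*-c_2\ge0$, and $\eta=(c_1+c_2-1)/4\in(0,1)$.

**Step 2: a two-point inequality.** Fix $L>0$. For a vector $h$, define

$$\omega=\min\{1,(L/|h|)^{2-p}\},\qquad v=\sqrt\omega\,h,\qquad \phi=|v|\mathbf 1\{|h|>\eta L\}.$$

Note that $\sqrt\omega=\min\{1,(L/|v|)^s\}$. Use primes for a second vector $h'$, and put $S=(|v|^2+|v'|^2)/2$. We claim that

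$$\frac{\omega+\omega'}2\langle h,h'\rangle\le c_1S+c_2\langle v,v'\rangle+c_3\phi\phi'-\eta|h|^2\mathbf 1\{|h|\le\eta L\}.\tag{6}$$

The left side equals $\cosh(D)\langle v,v'\rangle$, where $D=\frac12|\log(\omega/\omega')|$. Since $\cosh D\ge c_2$, it suffices to bound $(\cosh D-c_2)|v||v'|$ by the remaining terms.

If $|h|,|h'|>\eta L$, use $D\le s|\log(|v|/|v'|)|$. Then (5) gives the bound $c_1S+c_3\phi\phi'$.

Otherwise the smaller of $|v|,|v'|$ is at most $\eta L$. Call the larger one $V$. Either $V\le L$ and $D=0$, or $\cosh D\le(V/L)^s\le V/L$. In both cases $(\cosh D-1)|v||v'|\le\eta V^2\le2\eta S$. Hence

$$(\cosh D-c_2)|v||v'|\le(1-c_2+2\eta)S=c_1S-2\eta S\le c_1S-\eta|v|^2 .$$

This proves (6), since $v=h$ when $|h|\le\eta L$.

**Step 3: averaging.** Apply (6) with $h=H(u)$ and $h'=\ell^{-1}\mathbb E[H(u)\mid x]$. Write

$$t=\eta L,\quad m(t)=\mathbb E[|H|;|H|>t],\quad \mathcal E=\mathbb E[R|H|^{p-1}],\quad M=\mathbb E|H|+\mathbb ER .$$

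We may assume $M>0$. Since $\mathbb EH=0$, each of $|\mathbb E\omega h|$, $|\mathbb Ev|$ and $\mathbb E\phi$ is at most $m(t)$. Also $|\mathbb Ev'|$ and $\mathbb E\phi'$ are at most $M/\ell$.

Conditioning on $x$ gives $\mathbb E\omega'\langle h,h'\rangle=\ell\,\mathbb E|v'|^2$. Conditioning on $u$, and using (3) and $\omega|h|\le L^{2-p}|h|^{p-1}$, gives

$$\mathbb E\omega\langle h,h'\rangle\ge\ell\,\mathbb E|v|^2-\ell^{-1}\big(|b|m(t)+L^{2-p}\mathcal E\big).$$

By mixing, both $\mathbb E\langle v,v'\rangle$ and $\mathbb E\phi\phi'$ are at most $\sigma\mathbb ES+Mm(t)/\ell$. The terms in $\mathbb ES$ cancel, because $c_1+\sigma(c_2+c_3)=\ell$. Thus for all $t>0$,

$$\mathbb E[|H|^2;|H|\le t]\le C_1\big(t^{2-p}\mathcal E+Mm(t)\big).\tag{7}$$

**Step 4: the tail.** Apply (7) at $2t,4t,\dots$ and sum over the shells $2^{j-1}t<|H|\le2^jt$. Since $p>1$,

$$m(t)\le Ct^{1-p}\mathcal E+2C_1Mm(t)/t .$$

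For $t\ge t_0=4C_1M$ this gives $m(t)\le Ct^{1-p}\mathcal E$, and so $t^p\Pr[|H|>t]\le C\mathcal E$.

For $t<t_0$ it suffices to show $M^p\le C(\mathcal E+(\mathbb ER)^p)$. This is clear if $\mathbb E|H|\le\mathbb ER$. Otherwise (7) and the bound on $m(t_0)$ give

$$M\le2m(t_0)+2\,\mathbb E[|H|^2;|H|\le t_0]^{1/2}\le CM\Big(\mathcal E/M^p+\sqrt{\mathcal E/M^p}\Big).$$

Hence $M^p\le C\mathcal E$. ∎

## B Proof for Theorem 3.2

**Stationarity.** On the unit ball, $q$ lies in $[\lambda e^{-2\beta},\lambda e^{2\beta}]$ and is Lipschitz with a dimension-free constant. So $F$ and $\theta$ are bounded and Lipschitz. Moreover $F=\nabla\Phi$, where for the two losses respectively

$$\Phi(z)=\frac{\lambda Z(z)}{\beta\,\mathbb EZ(f(u))},\qquad \Phi(z)=\frac\lambda{2\beta}\Big(\log Z(z)+\mathbb E\frac{e^{\beta\langle z,f(u')\rangle}}{Z(f(u'))}\Big).\tag{8}$$

Both functions are convex, so $\langle F(z)-F(z'),z-z'\rangle\ge0$.

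Let $Wg(u)=\mathbb E[g(u^+)\mid u]$. Writing $A=1-\mathbb E\langle f(u),f(u^+)\rangle$, the gradient of $\mathcal L$ with respect to $f(u)$ is $2\Pr[u](F(f)-Wf)$. Stationarity therefore reads

$$Wf=\Lambda f+F(f),\qquad \Lambda=1-A_u-\theta(f),\tag{9}$$

where $A_u=1-\langle f,Wf\rangle\in[0,2]$ has mean $A(f)$. Since $A(f)$ is the expected variance of $f(u)$ given $x$, mixing gives

$$V:=\mathbb E|f-\mu_y|^2\le A(f)/(1-\sigma^2).\tag{10}$$

Put $\Lambda_k=1-\theta(\mu_k)$ and $\chi=(\theta(f)+\ell^2-1)_+$. Then

$$|\Lambda-\Lambda_k|\le A_u+C|f-\mu_k|,\qquad \Lambda\ge\ell^2-A_u-\chi.\tag{11}$$

**Passing to one class.** Let $W_kg(u)=\mathbb E[g(u^+)\mid u,y=k]$ and $r_g=W_yg(u)-Wg(u)$. Let $y^*$ be a conditionally independent copy of $y$ given $u$. Then $\Pr[y^*\ne y]\le2\alpha$, and

$$r_g=\mathbb E\big[(W_yg-W_{y^*}g)\mathbf 1\{y^*\ne y\}\mid u,y\big].$$

The Jensen and Hölder inequalities give

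$$\|r_f\|_1\le4\alpha,\qquad \|r_g\|_\rho\le C\alpha^{1/\rho-1/2}\|g\|_2\quad(1\le\rho\le2).\tag{12}$$

**Part (a).** In class $k$, put $H=f-\mu_k$, $V_k=\mathbb E_k|H|^2$ and $b=F(\mu_k)+(\Lambda_k-1)\mu_k$. By (9),

$$W_kH=\Lambda H+(\Lambda-\Lambda_k)\mu_k+\big(F(f)-F(\mu_k)\big)+r_f+b .$$

Averaging over the class shows that $|b|\le C\,\mathbb E_k(|H|+A_u+|r_f|)$.

Now take the inner product with $H$. The term containing $F$ is nonnegative. We have $|\langle\mu_k,H\rangle|\le|H|$, and the unit norm of $f$ gives $2\langle\mu_k,H\rangle=V_k-|H|^2$. Together with (11), these yield (3) with

$$R=C\big(A_u+\chi^2+V_k+|H|^2+|r_f|\big).$$

Both $R$ and $H$ are bounded, so Lemma 4.1 gives $t^p\Pr[|H|>t\mid y=k]\le C\,\mathbb E_kR$. Average over $k$ and use $\mathbb ER\le C\varepsilon$, which follows from (10) and (12). This proves the tail bound. Integrating it gives the bound on the mean.

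**Part (b), linear functions.** Let $g=Bf$ for a matrix $B$. In class $k$, put $H=g-\mathbb E_kg$ and $\Lambda_k^+=\max(\Lambda_k,\ell^2)$. Applying $B$ to (9) gives

$$W_kH=\Lambda_k^+H+\varrho-\mathbb E_k\varrho,\qquad \varrho=(\Lambda-\Lambda_k^+)g+B\big(F(f)-F(\mu_k)\big)+r_g .$$

So (3) holds with $R=|\varrho|$ and $b=-\mathbb E_k\varrho$.

The variable $\Lambda-\Lambda_y^+$ is bounded, and its absolute value is at most $A_u+\chi+C|f-\mu_y|$. Its second moment is therefore at most $C\varepsilon$. The map $BF(z)=\mathbb E[q(z,f(u'))g(u')]$ has size and Lipschitz constant at most $C\|g\|_2$. Hölder's inequality, (10) and (12) now give

$$\|R\|_\rho\le C\varepsilon^{1/\rho-1/2}\|g\|_2\qquad(1\le\rho\le2).$$

Apply Lemma 4.1 in each class and average:

$$t^p\Pr[|H|>t]\le C\big(\|R\|_{2/(3-p)}\|H\|_2^{p-1}+\|R\|_p^p\big)\le C\varepsilon^{1-p/2}\|g\|_2^p .$$

Since $1-p/2=sp/2$, this is (2).

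**Part (b), affine functions.** If $\varepsilon>\lambda e^{-2\beta}/2$, then (2) follows from Markov's inequality. Otherwise put $\psi=\Lambda-1+\mathbb E[q(f(u),f(u'))\mid u]$. Averaging (9) and using the symmetry of $q$ gives $\mathbb E[\psi f]=0$. Also

$$\mathbb E\psi=\mathbb E\big[q\,(1-\langle f(u),f(u')\rangle)\big]-A(f)\ge\lambda e^{-2\beta}(1-|\bar\mu|^2)-\varepsilon\ge\lambda e^{-2\beta}/4 .$$

From $(\mathbb E\psi)B\bar\mu=-\mathbb E[\psi B(f-\bar\mu)]$ we get, for every constant vector $b_0$,

$$\|Bf\|_2\le C\|B(f-\bar\mu)\|_2\le C\|Bf+b_0\|_2.\tag{13}$$

Thus (2) extends to affine functions. Finally take $g=\Pi\xi$. Since $|\xi|\le\sqrt2$ and $\mathbb E[\xi\mid y]=0$, integrating (2) gives

$$\nu=\mathbb E\langle\xi,g-\mathbb E[g\mid y]\rangle\le C\varepsilon^{s/2}\sqrt\nu .$$

Hence $\nu\le C\varepsilon^s$. ∎

## C Proofs for Proposition 5.1 and Theorem 5.2

**Proof for Proposition 5.1**

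Regard $U$ as a function of the kernel $G$. At $G_0$ both versions equal $\log Z_0$, where $Z_0=\mathbb Ee^{\beta G_0}$. Both have gradient

$$\beta e^{\beta G_0}/Z_0=\beta\big(1-\vartheta+\vartheta K\mathbf 1\{y=y'\}\big).$$

The derivative in the direction $G-G_0$ is therefore $\beta((1-\vartheta)|\bar\mu|^2-\vartheta V)$.

Along the segment from $G_0$ to $G$, the second derivative is $\beta^2$ times a variance, or an expected conditional variance, of $G-G_0$. It is taken under a tilted law of density at least $e^{-2\beta}$. It is thus at least $cQ$, where

$$Q=\mathbb E\operatorname{Var}(G-G_0\mid y,u)\ge\|G-G_0\|_2^2-|\bar\mu|^2 .$$

With (10), Taylor's formula gives

$$\mathcal L(f)-\frac\lambda\beta\log Z_0\ge\Big(1-\frac{\lambda\vartheta}{1-\sigma^2}\Big)A(f)+\lambda(1-\vartheta)|\bar\mu|^2+cQ .$$

Let $\hat y$ attain the augmentation error. The competitor $v_{\hat y(u)}$ has $A\le4\alpha$, and its kernel differs from $G_0$ with probability at most $2\alpha$. So the left side is at most $C\alpha$ at a global minimizer. This bounds the first three terms of the proposition.

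For the last term, $\theta(f(u))=\mathbb E[qG\mid y,u]$ is Lipschitz in $L^2$ as a function of kernels bounded by one, and it equals $\lambda\vartheta$ at $G_0$. ∎

**Proof for Theorem 5.2**

Proposition 5.1 gives $\varepsilon\le C\alpha$, and $|\bar\mu|\le1/2$ for small $\alpha$. Items 1 and 2 follow from Theorem 3.2.

The Gram matrix of the $\mu_k$ is within $O(\sqrt\alpha)$ of that of the simplex. Hence any vectors $w_1,\dots,w_K$ have an affine interpolant $I$, with $I(\mu_k)=w_k$ and coefficient norm at most $C\max_k|w_k|$.

*Item 3.* Let $I(\mu_k)=T_k$, and put

$$g=\Pi\mathbf e_{\tilde y}-I(f)=\Pi(T_y-I(f))+\Pi\xi .$$

Then $\|I(f)-T_y\|_2\le C\sqrt\alpha$ and $\|g\|_2\le C\alpha^{s/2}$. In particular $|\mathbb E_kg|\le\Delta/8$ for small $\alpha$.

A wrong prediction requires $|\Pi\mathbf e_{\tilde y}-T_y|\ge\Delta/2$. In that case $|g-\mathbb E[g\mid y]|$ or $|I(f)-T_y|$ exceeds $\Delta/8$. By (2) and Chebyshev's inequality, this has probability at most $C\alpha^{sp}+C\alpha$. Finally $sp=2s/(1+s)<1$.

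*Item 4.* The cross-entropy is convex and $1$-smooth in the head parameters $\Theta$, because its Hessian in the logits has norm at most $1/2$ and $|(f,1)|^2=2$. So gradient descent is monotone, and for every $\Theta$,

$$\mathrm{CE}(\Theta_{i+1})-\mathrm{CE}(\Theta)\le\tfrac12\big(|\Theta_i-\Theta|^2-|\Theta_{i+1}-\Theta|^2\big).$$

Summing, first for general $\Theta$ and then for $\Theta=0$, gives

$$\mathrm{CE}_N\le\mathrm{CE}(\Theta)+\frac{|\Theta|^2}{2N},\qquad |\Theta_N|^2\le2N\log K.\tag{14}$$

By item 1, replacing $f(u)$ with $\mu_y$ changes $\mathrm{CE}(\Theta)$ by at most $C|\Theta|\alpha^{(1+s)/2}$. After this replacement the loss is $\mathsf H+\mathbb E\,\mathrm{KL}(T_y\|P_y)$, where $P_k$ is the softmax output at $\mu_k$. This proves the lower bound on $\mathrm{CE}_N$.

Next apply (14) to the interpolant of $w_k=\log(T_k+\tau)$, taken coordinatewise with $\tau>0$. At step $N$ we obtain

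$$\mathbb E\,\mathrm{KL}(T_y\|P_y)\le K\tau+C_\tau\big(N^{-1}+\sqrt{N\alpha^{1+s}}\big).$$

Fix a small $\tau$, and let $C\le N\le c\alpha^{-(1+s)}$. Pinsker's inequality puts every coordinate of $P_k$ within $\Delta/4$ of that of $T_k$. The correct logit at $\mu_k$ then leads by at least $\Delta/2$. By (14), an error requires $|f-\mu_y|>c/\sqrt N$. By Theorem 3.2(a), this has probability at most $C\alpha N^{p/2}=C\alpha N^{1/(1+s)}$. For larger $N$ the claimed bound exceeds one once $C$ is large. ∎

## D Proof for Theorem 6.1

**Step 1: the model.** Let $a=\operatorname{arcosh}(1/\sigma)$ and $\pi_\pm=e^{\pm a}/(2\cosh a)$. Let $\delta\le1/2$ be a small constant and let $n$ be large.

Each class has its own path on the vertices $0,\dots,2n$. Given $y=k$, draw the edge $\{i,i+1\}$ with probability proportional to $e^{2ai}$. Its odd endpoint is the instance. Its even endpoint $2j$ is the view $u_{k,j}$, which we say has *level* $j$. At level $0$, with probability $\delta$, replace the view by a view $\star$ shared by all classes. With constants independent of $\delta$,

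$$\Pr[u_{k,j}]\asymp e^{-4a(n-j)},\qquad \alpha=(1-1/K)\Pr[\star]\asymp\delta e^{-4an}.$$

For fixed $\delta$, we can choose $n$ so that $\alpha\in[c\bar\alpha,\bar\alpha]$.

To check mixing, consider the random walk on one weighted path. At interior vertices it moves up and down with probabilities $\pi_+$ and $\pi_-$. Let $\phi$ be an eigenfunction with eigenvalue $\kappa$, extended by $\phi_{-1}=\phi_1$ and $\phi_{2n+1}=\phi_{2n-1}$. Then $\psi_i=e^{ai}(\phi_{i+1}-\phi_{i-1})$ vanishes at both ends, and in the interior

$$\kappa\psi_i=\tfrac\sigma2(\psi_{i-1}+\psi_{i+1}).$$

So $|\kappa|\le\sigma$ unless $\phi$ is constant on the odd vertices and on the even vertices. This bounds the maximal correlation by $\sigma$. The independent randomization at level $0$ cannot increase it.

Let $f$ be a global minimizer with $d\ge K$. Proposition 5.1, (9) and (10) give $\|f-\mu_y\|_2^2+\|\Lambda-\ell^2\|_2^2\le C\alpha$. Dividing by the probability of one view gives

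$$|f(u_{k,j})-\mu_k|+|\Lambda(u_{k,j})-\ell^2|\le C\sqrt\delta\,e^{-2aj}.\tag{15}$$

**Step 2: the shared view uses a new direction.** Let $\mathcal S$ be the span of the vectors $\mu_k-\bar\mu$. Its dimension is less than $d$, so there is a unit vector $z\perp\mathcal S$. Consider moving $z_0=f(\star)$ to $z$.

Given $u=\star$, the class is uniform, and $u^+$ is $\star$ or has level $0$ or $1$. By (15) and $|\bar\mu|\le C\sqrt\alpha$, we have $|\mathbb E[f(u^+);u^+\ne\star\mid u=\star]|\le C\sqrt\delta$. So $A$ changes by $O(\sqrt\delta\Pr[\star])$. Expanding in the law of $f(u)$, the term $\frac\lambda\beta U$ changes by

$$2\Pr[\star]\big(\Phi(z)-\Phi(z_0)\big)+O(\Pr[\star]^2).$$

Minimality therefore gives $\Phi(z_0)\le\Phi(z)+C\sqrt\delta$.

Put $S(\cdot)=K^{-1}\sum_ke^{\beta\langle\,\cdot\,,\mu_k-\bar\mu\rangle}$. By (8) and Proposition 5.1, $\Phi$ is uniformly within $O(\sqrt\alpha)$ of $\lambda S/(\beta Z_0)$ or of $\frac\lambda{2\beta}(\log S+S/Z_0)$, according to the loss. Both expressions increase in $S$ with slope at least $c$.

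We have $S(z)=1$. Since the exponents sum to zero, $S(z_0)\ge1+c\sum_k\langle z_0,\mu_k-\bar\mu\rangle^2$. The Gram matrix of the $\mu_k-\bar\mu$ has $K-1$ eigenvalues at least $1/2$. Thus the projection of $z_0$ onto $\mathcal S$ has squared norm at most $C\sqrt\delta$.

These constants do not depend on $\delta$. For small $\delta$ there is therefore a unit vector $w\perp\mathcal S$ such that $g_0=\langle w,f\rangle$ satisfies

$$g_0(\star)\ge\tfrac12,\qquad \|g_0\|_2\le|\bar\mu|+\sqrt V\le C\sqrt\alpha.\tag{16}$$

**Step 3: affine functions cannot decay too fast.** Let $g=Bf+b_0$ be scalar, fix a class $k$, and put $h=Bf-BF(\mu_k)/(1-\ell^2)$. By (13), $h-g$ is a constant of size at most $C\|g\|_2$. By (9) and (15), at $u_{k,j}$ we have

$$Wh=\ell^2h+\varrho_j,\qquad |\varrho_j|\le C\sqrt\delta\,e^{-2aj}\big(|h(u_{k,j})|+\|g\|_2\big).\tag{17}$$

Fix $\delta$ so small that (16) holds and $C\sqrt\delta\le\ell^2/2$ in (17). Constants may now depend on $\delta$.

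Write $h_j=h(u_{k,j})$ for $j\ge1$, and $h_0=(1-\delta)h(u_{k,0})+\delta h(\star)$. Then (17) becomes

$$\begin{aligned}
\pi_-h_0+\pi_+h_1&=\ell^2h(u_{k,0})+\varrho_0,\\
\pi_-^2h_{j-1}+2\pi_+\pi_-h_j+\pi_+^2h_{j+1}&=\ell^2h_j+\varrho_j\qquad(1\le j<n),\\
\pi_-h_{n-1}+\pi_+h_n&=\ell^2h_n+\varrho_n .
\end{aligned}\tag{18}$$

Without the error term, the map $(h_j,h_{j+1})\mapsto(h_{j-1},h_j)$ has the distinct eigenvalues $e^{2a(1\pm s)}$, because $\sigma\cosh(sa)=\ell$. Put $\gamma=e^{2a(1+s)}$, so that $\gamma^{-n}\asymp\alpha^{1/p}$. Let $M_j$ be the norm of $(h_j,h_{j+1})$ in an eigenbasis. Then

$$M_{j-1}\le\gamma(1+Ce^{-2aj})M_j+Ce^{-2aj}\|g\|_2 .$$

The product of the factors $1+Ce^{-2aj}$ is bounded, and $\gamma e^{-2a}>1$. Iterating gives $M_j\le C\gamma^{i-j}(M_i+e^{-2ai}\|g\|_2)$ for $j\le i<n$. The first line of (18) and the definition of $h_0$ bound $|h(u_{k,0})|$ and $|h(\star)|$ by $C(M_0+\|g\|_2)$. Consequently, for $0\le j\le i<n$,

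$$|g(u_{k,j})|\le C\gamma^{i-j}\big(|h_i|+|h_{i+1}|+e^{-2ai}\|g\|_2\big)+C\|g\|_2,\tag{19}$$

and $|g(\star)|$ obeys the bound for $j=0$.

**Step 4: items 1 and 2.** Take $g=g_0$ and $k=1$. The last two levels have probability at least $c$, so (16) and (17) give $|\varrho_{n-1}|+|\varrho_n|\le C\alpha$. The last line of (18) says that

$$(1-\ell^2)h_n=\pi_-(h_n-h_{n-1})+\varrho_n .$$

Applying (19) at $\star$ with $i=n-1$ yields $\frac12\le C\alpha^{-1/p}(|h_n-h_{n-1}|+\alpha)+C\sqrt\alpha$. Since $p>1$,

$$|h_n-h_{n-1}|\ge c\alpha^{1/p}.\tag{20}$$

Two views of class $1$, each of constant probability, are thus at distance at least $c\alpha^{1/p}$. This proves item 1.

Let $x_1,x_2$ be the vertices $2n-1$ and $2n-3$ of class $1$. Define

$$\zeta(x)=c_0\Big(\frac{\mathbf 1\{x=x_1\}}{\Pr[x_1]}-\frac{\mathbf 1\{x=x_2\}}{\Pr[x_2]}\Big),\qquad T_k=\Delta\mathbf e_k+\frac{1-\Delta}K\mathbf 1,$$

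where the constant $c_0>0$ is chosen so that $|\zeta|\le(1-\Delta)/K$. The two noises have conditional laws

$$T_y\pm\zeta(x)(\mathbf e_1-\mathbf e_2)$$

given $(x,u)$. Since $\mathbb E[\zeta\mid y]=0$, both have transition matrix $T$ and margin $\Delta$. Subtracting (17) at levels $n$ and $n-1$ gives

$$\pi_-\big(\mathbb E[g_0\mid x_1]-\mathbb E[g_0\mid x_2]\big)=\ell^2(h_n-h_{n-1})+O(\alpha).$$

By (20), $|\mathbb E\zeta g_0|\ge c\alpha^{1/p}$. Therefore

$$\nu=2\|\Pi\zeta\|_2^2\ge2(\mathbb E\zeta g_0)^2/\|g_0\|_2^2\ge c\alpha^{2/p-1}=c\alpha^s,$$

which is item 2.

**Step 5: item 3.** Take $g=\Pi\zeta$, so that $c\alpha^s\le\|g\|_2^2\le1$. By the interpolation in Appendix C, $\|\Pi\mathbf 1_{y=k}-\mathbf 1_{y=k}\|_2\le C\sqrt\alpha$. Hence

$$|\mathbb E_kg|=K\big|\mathbb E[\zeta(\Pi\mathbf 1_{y=k}-\mathbf 1_{y=k})]\big|\le C\sqrt\alpha .$$

Applying (2) to a single view gives

$$|g(u_{k,j})-\mathbb E_kg|\le C\alpha^{s/2}\|g\|_2\Pr[u_{k,j}]^{-1/p}.$$

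So the levels above $i$ contribute at most $Ce^{-4asi}\|g\|_2^2+C\alpha$ to $\|g\|_2^2$.

Let $i$ be the largest integer with $\gamma^{2i}\le c'\alpha^{s-1}$, where $c'$ is a small constant. Then $i=n\frac{1-s}{1+s}+O(1)$. Suppose that $|g|\le2$ at all views of levels $i$ and $i+1$. By (19), $|g(u_{k,j})|\le C\gamma^{i-j}$ for $j\le i$, and $|g(\star)|\le C\gamma^i$. Since $\gamma^2>e^{4a}$, these views contribute at most $C\alpha\gamma^{2i}$. Altogether,

$$\|g\|_2^2\le Cc'\alpha^s+Ce^{-4asi}\|g\|_2^2+C\alpha .$$

For small $c'$ and large $n$, this contradicts $\|g\|_2^2\ge c\alpha^s$.

Some view of level $i$ or $i+1$ therefore has $|g|>2$. Its probability is of order $e^{-4a(n-i)}\asymp\alpha^{2s/(1+s)}$. Since $\|\Pi T_y-T_y\|_2^2\le C\alpha$, we have $\Pi T_y=T_y+o(1)$ at this view. The scores $\Pi T_y\pm g(\mathbf e_1-\mathbf e_2)$ then predict class $1$ for one noise and class $2$ for the other. At least one prediction is wrong, which proves item 3.

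**Step 6: item 4.** Put

$$Y=\alpha^{-1/p}\langle w,f-\bar\mu\rangle=\alpha^{-1/p}\langle w,f-\mu_y\rangle .$$

Step 4 gives $|\mathbb E\zeta Y|\ge c$, and Theorem 3.2(a) gives $\Pr[|Y|>t]\le Ct^{-p}$. As $1<p<2$, it follows that $\mathbb E\min(|\tau Y|^2,|\tau Y|)\le C|\tau|^p$ for real $\tau$.

The cross-entropy is Lipschitz and smooth in the logits, and its gradient at $\log T_y$ is $-\xi$. The logits $\log T_y+\tau Y(\mathbf e_1-\mathbf e_2)$ therefore have loss at most

$$\mathsf H\mp2\tau\,\mathbb E\zeta Y+C|\tau|^p .$$

For a small constant $|\tau|$ and the appropriate sign, this is at most $\mathsf H-c$.

Replace $\log T_y$ by $I(f)$, where $I(\mu_k)=\log T_k$. This changes the loss by $O(\sqrt\alpha)$ and produces an affine head of norm $O(\alpha^{-1/p})$. By (14), after decreasing $c$, we have $\mathrm{CE}_N\le\mathsf H-c$ for all $N\ge C\alpha^{-2/p}=C\alpha^{-(1+s)}$. ∎
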